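# Quantifying information without averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frankel and Kamenica characterize the measures of information whose expected total does not depend on the order of signals. We compare totals by first-order stochastic dominance instead. There are finitely many states and any finite number of arbitrarily correlated signals. Measures are nonnegative, vanish when beliefs do not move, and are not identically zero on full-support beliefs. We show that no ordering of signals dominates another if and only if the measure is the value of news in some decision problem. If the requirement is imposed only on signals that together reveal the state, exactly one further family appears: log ratios of normalized expected payoffs or costs, which conserve an exponential moment of the total. Neither result assumes continuity. For continuous utilities and payments continuous in the posterior, we also determine which expected-utility sellers can be paid such a measure without an incentive to delay at any horizon. In general the seller must be risk neutral. If the state is eventually revealed, a risk-averse seller must have constant absolute risk aversion.

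*JEL classification:* D80, D81, D83

*Keywords:* value of information, stochastic dominance, logarithmic divergences, Rényi entropy

## 1 Introduction

Two readers see the same stories in different orders, and each keeps a running total of the information received. How should their totals be related? Frankel and Kamenica (2019), henceforth FK, require equal expectations. Among nonnegative measures that vanish when beliefs do not move, this singles out the *valid* ones, those that give the value of news in some decision problem. FK note that equal realized totals would be too much to ask. But the expectation is only one summary of a random total. A seller who is paid by the measure and dislikes risk would use another. Might other summaries support other measures?

We address this question without choosing a summary. We ask only that no ordering of a finite list of signals make the total larger than another ordering does, in the sense of first-order stochastic dominance. This is implied by the order-invariance of any summary that strictly respects dominance. We exclude measures that are identically zero on full-support beliefs, and we allow signals to be arbitrarily correlated.

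Our first result is that this ordinal requirement already characterizes the valid measures. For any other measure there is a list of signals, and two orderings of it, such that everyone who prefers more to less prefers the first. FK's use of expectations can therefore be derived rather than assumed.

Our second result concerns news that ends with the truth, as in an election or a game. If the requirement applies only to lists that reveal the state, the answer is larger by exactly one parameter. A measure may report the gain from news as a difference of expected payoffs, or as the logarithm of a suitably normalized ratio. In the second case the prior determines an exponential moment of the total. This family contains a measure coupled with each Rényi entropy of finite positive order.

These results restrict the payments that can deter a seller from delaying information, whatever his monotone preferences over lotteries. For expected-utility sellers, under continuity assumptions, we obtain a complete classification. Only a risk-neutral seller can be deterred in general. If the state is eventually revealed, constant absolute risk aversion also works. The only other possibility is a small family of utilities paired with a symmetric bet on a single event.

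Our work is closest to FK, whose Theorems 1 and 4 compare expected totals. The characterizations of ex ante information costs in Zhong (2022) and Bloedel and Zhong (2020) also take expected totals as primitive. The new measures in our second result are known objects. In the smooth case they are the logarithmic divergences of Pal and Wong (2018) and Wong (2018), which arose in portfolio theory and information geometry. The associated scoring rules are proper under exponential utility; Liu and Saona (2026) characterize such rules for risk-averse agents. Our contribution is that an ordinal condition on the order of news forces this form.

Kupper and Schachermayer (2009) and Mu, Pomatto, Strack and Tamuz (2024) derive exponential certainty equivalents from axioms on a given functional. We start without a functional. Invariance to translations comes from beliefs that wander and return to where they started. One step of our proof is a version of the catalytic dominance theorem of Aubrun and Nechita (2009) and Mu et al. (2024).

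## 2 Set-up

### 2.1 The informational environment

The state space is $\Omega=\{1,\dots,n\}$, with $n\ge2$. A belief $q\in\Delta(\Omega)$ gives weight $q_\omega$ to state $\omega$. It is *interior* if it has full support, and $\delta_\omega$ denotes certainty of $\omega$. Priors are interior.

A *signal* is a finite-valued random variable jointly distributed with the state. As in FK, signals may be correlated in any way given the state. A list of signals is *revealing* if its members together determine the state.

Observing a list in some order produces beliefs $q^0,\dots,q^T$. We record them as a *path*: a finite tree with positive transition probabilities, whose nodes are labeled by beliefs, and in which each nonterminal label is the expectation of the next. Branches can be padded to a common length by repeating a label. A path is revealing if its terminal beliefs are degenerate.

All random variables take finitely many values. Say $X$ *dominates* $Y$ if $\Pr(X>x)\ge\Pr(Y>x)$ for every $x$, with strict inequality for some $x$. For real $\gamma$, let
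$$\varphi_\gamma(x)=\frac{e^{\gamma x}-1}{\gamma},\qquad \varphi_0(x)=x,\qquad K_\gamma[X]=\varphi_\gamma^{-1}\big(\mathbb E\,\varphi_\gamma(X)\big).$$
Each $\varphi_\gamma$ is strictly increasing, and $K_\gamma[X+w]=K_\gamma[X]+w$. For a vector $x$, we write $K^p_\gamma[x]$ when the lottery pays $x_\omega$ with probability $p_\omega$.

### 2.2 Decision problems

A decision problem is an action set $A$ and a utility $u:A\times\Omega\to\mathbb R\cup\{-\infty\}$. Some action has finite payoffs in all states, an optimal action $a^*(q)$ is selected at each belief, and states of probability zero are ignored. FK's value of information and cost of uncertainty are
$$v(p,q)=\mathbb E_p[u(a^*(p),\omega)-u(a^*(q),\omega)],\qquad C(p)=\sum_\omega p_\omega v(\delta_\omega,p).$$
Note that $C(p)+v(p,q)=\sum_\omega p_\omega v(\delta_\omega,q)$.

### 2.3 Measures of information

A *measure of information* is a real function $d(p,q)$ of a posterior $p$ and a belief $q$ with $\operatorname{supp}p\subset\operatorname{supp}q$. Throughout, we impose FK's Null-information, $d(q,q)=0$, and Positivity, $d\ge0$. A measure is *nontrivial* if $d(p,q)>0$ for some interior $p$ and $q$. The *total information* along a path is $D=D^T$, where
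$$D^t=\sum_{s=1}^t d(q^s,q^{s-1}).$$

A measure is *valid*, or *0-valid*, if $d=v$ for some decision problem. For $\gamma\ne0$, call it *$\gamma$-valid* if, for some decision problem with $1+\gamma v(\delta_\omega,q)>0$ whenever $q_\omega>0$,
$$d(p,q)=\frac1\gamma\log\frac{1+\gamma\,[C(p)+v(p,q)]}{1+\gamma\, C(p)}.\tag{1}$$
To interpret (1), consider one plus $\gamma$ times the regret of an action. This is a cost if $\gamma>0$ and a payoff if $\gamma<0$, normalized so that the best action yields one in each state. The fraction compares its posterior expectation under the old action with that under the new one.

Write $S_\omega(q)=d(\delta_\omega,q)$ for $\omega\in\operatorname{supp}q$.

**Proposition 1.** *A measure $d$ is $\gamma$-valid if and only if, throughout its domain,*
$$d(p,q)=K_\gamma^p[S(q)]-K_\gamma^p[S(p)].\tag{2}$$
*In that case, with $H(q)=K^q_\gamma[S(q)]$, the process $\varphi_\gamma(D^t+H(q^t))$ is a martingale along every path.*

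We say that $H$ is the measure of uncertainty *coupled* with $d$. It vanishes at degenerate beliefs.

**Example 1.** (Rényi entropy) Fix $\beta>0$ with $\beta\neq1$. Let $\gamma=(1-\beta)/\beta$ and $S_\omega(q)=-\log\big(q_\omega^\beta/\sum_j q_j^\beta\big)$. Then $H$ is Rényi entropy of order $\beta$, and (2) gives
$$d(p,q)=\frac{\beta}{1-\beta}\log\sum_\omega p_\omega q_\omega^{\beta-1}+\log\sum_\omega q_\omega^\beta-H(p).$$
This is nonnegative by Hölder's inequality. It is the divergence studied by Sundaresan (2007) and, up to scale, by Fujisawa and Eguchi (2008).

**Example 2.** (Symmetric bet) Fix an event $\emptyset\ne E\ne\Omega$ and a stake $c>0$. At each belief, guess the more likely of $E$ and its complement, breaking ties by a deterministic rule. Let $S_\omega(q)$ be $c$ if the guess at $q$ is wrong in state $\omega$, and zero otherwise. Formula (2) gives $d(p,q)=0$ when the guesses at $p$ and $q$ agree, and otherwise
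$$d(p,q)=\frac2\gamma\operatorname{artanh}\Big(|2p(E)-1|\tanh\frac{\gamma c}2\Big).$$
For $\gamma=0$ this reads $c\,|2p(E)-1|$. We call $d$ a *symmetric bet with parameter $\gamma$*. It is both $\gamma$-valid and $(-\gamma)$-valid. By (2), it is valid only if $\gamma=0$.

## 3 Main results

### 3.1 Arbitrary signals

Consider the following property.

**(No-dominance)** For every prior and every finite list of signals, the total information under one ordering of the list never dominates the total under another.

**Theorem 1.** *A nontrivial measure of information satisfies No-dominance if and only if it is valid.*

Proofs of Proposition 1 and the two main theorems are in Section 3.5.

### 3.2 Signals that reveal the state

**(No-dominance under revelation)** The same requirement holds for every revealing list.

**Theorem 2.** *A nontrivial measure of information satisfies No-dominance under revelation if and only if it is $\gamma$-valid for some real $\gamma$. In that case $K_\gamma[D]=H(q^0)$ along every revealing path.*

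The axiom allows the relevant summary of the total to vary with the prior and with the list. The theorem says that a single exponential summary works for all of them.

### 3.3 The role of the assumptions

Theorem 2 needs lists of unbounded length.

**Proposition 2.** *For every $T$ there is a nontrivial measure that is not $\gamma$-valid for any $\gamma$, but under which no ordering of a revealing list of at most $T$ signals dominates another.*

The proof is in the Appendix. Our proof of Theorem 1 also uses long lists. We do not know whether a bounded number of signals would suffice there.

Nontriviality cannot be dropped from either theorem. For $n\ge3$, let $d(p,q)=\sqrt{p_1}$ if $q$ is interior and $p$ is not, and let $d=0$ otherwise. The expected square of $D$ equals $\mathbb E[q^T_1\mathbf 1\{q^T\text{ is not interior}\}]$, so No-dominance holds. Yet (2) fails for every $\gamma$ when $q$ is interior and $p$ ranges over the edge joining $\delta_1$ and $\delta_2$.

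### 3.4 Discussion

If $d$ is $\gamma$-valid with $\gamma\ne0$, and $H$ is differentiable at an interior $q$, then $p\mapsto\sum p_\omega\varphi_\gamma(S_\omega(q))$ is tangent to $\varphi_\gamma(H)$ at $q$. Hence
$$d(p,q)=H(q)-H(p)+\frac1\gamma\log\big(1+\gamma\nabla H(q)\cdot(p-q)\big).$$
This is Wong's (2018) logarithmic divergence, of $H$ if $\gamma>0$ and of $-H$ if $\gamma<0$. As $\gamma\to0$ the expression becomes the Bregman divergence that appears in FK.

Theorem 2 distinguishes two generalizations of Kullback–Leibler divergence. The measures in Example 1 satisfy the axiom. Rényi divergences of order $\alpha\in(0,\infty)\setminus\{1\}$ do not. They have $S_\omega(q)=-\log q_\omega$, and (2) with Positivity requires $q$ to minimize $q'\mapsto K^q_\gamma[S(q')]$. At a nonuniform interior $q$ the first-order condition forces $\gamma=0$, and (2) then gives Kullback–Leibler divergence.

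The conserved moment yields identities for belief movement. In Example 1 with $\beta=2$, we have $d(p,q)=-2\log\cos\angle(p,q)$. So along every revealing path,
$$\mathbb E\prod_{t=1}^T\cos\angle(q^t,q^{t-1})=\|q^0\|_2 .$$
More generally, for $\gamma>0$, Markov's inequality gives $\Pr(D\ge H(q^0)+x)\le e^{-\gamma x}$. For $\gamma<0$ it gives $\Pr(D\le H(q^0)-x)\le e^{-|\gamma|x}$. These bounds test a single revealing history for too much or too little movement, complementing the tests of expected movement in Augenblick and Rabin (2021).

### 3.5 Proof of Theorems 1 and 2

**Proof of Proposition 1.** Suppose $d$ is $\gamma$-valid. Setting $p=\delta_\omega$ in the definition gives $\varphi_\gamma(S_\omega(q))=v(\delta_\omega,q)$. Hence $K^p_\gamma[S(q)]=\varphi_\gamma^{-1}(C(p)+v(p,q))$, and (2) follows.

Conversely, suppose (2) holds. We adapt FK's construction. Let $A=\Delta(\Omega)$, and let $u(a,\omega)=-\varphi_\gamma(S_\omega(a))$ if $a_\omega>0$ and $-\infty$ otherwise. At belief $q$, an action whose support omits a point of $\operatorname{supp}q$ yields $-\infty$. Every other action $a$ is weakly worse than $q$, because $K^q_\gamma[S(a)]-K^q_\gamma[S(q)]=d(q,a)\ge0$. So we may take $a^*(q)=q$. Then $v(\delta_\omega,q)=\varphi_\gamma(S_\omega(q))$, and the same calculation shows that $d$ is $\gamma$-valid.

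Finally, (2) gives
$$\varphi_\gamma\big(w+d(p,q)+H(p)\big)=\sum_\omega p_\omega\varphi_\gamma(w+S_\omega(q)).$$
The right side is linear in $p$ and equals $\varphi_\gamma(w+H(q))$ at $p=q$. This is the martingale property. ∎

The next two lemmas describe which comparisons reordering can produce.

**Lemma 1.** *Take two paths with the same prior and the same distribution of terminal beliefs. There are two orderings of one list of signals whose totals have the same distributions as the totals along these paths. If the paths are revealing, so is the list.*

**Proof.** Draw $r$ from the common terminal distribution. Given $r$, draw three things independently: the state, with law $r$, and a leaf of each tree, conditioned on having label $r$. Let $\alpha_t$ and $\alpha'_t$ be the ancestors of the two leaves at depth $t$.

The posterior after $\alpha_1,\dots,\alpha_t$ is $\mathbb E[r\mid\alpha_t]$, which is the label of $\alpha_t$. After $\alpha_T$, the signals $\alpha'_t$ do not move beliefs. Thus the ordering $(\alpha,\alpha')$ generates the total of the first path. By symmetry, $(\alpha',\alpha)$ generates that of the second. ∎

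A *walk* is a finite sequence of beliefs with weakly decreasing supports. Its *total* is the sum of $d$ over its steps. Write $\langle x\rangle$ for the unit mass at $x\in\mathbb R$, and $\tau_w$ for translation of measures by $w$.

Let $\nu$ be a finitely supported distribution of beliefs whose mean $p$ satisfies $\operatorname{supp}p\subset\operatorname{supp}q$. With $r\sim\nu$, define the signed measure
$$\mu(q,\nu)=\operatorname{Law}\big(d(p,q)+d(r,p)\big)-\operatorname{Law}\big(d(r,q)\big).$$
It records the effect of pausing at $p$ on the way from $q$ to $r$. If $\nu=\nu_p$ puts weight $p_\omega$ on $\delta_\omega$, then
$$\mu(q,\nu_p)=\sum_\omega p_\omega\big(\langle d(p,q)+S_\omega(p)\rangle-\langle S_\omega(q)\rangle\big).\tag{3}$$

**Lemma 2.** *Fix a prior $q^0$. For $k=1,\dots,N$, let $a_k$ be real, let $\mu_k=\mu(q,\nu)$ for some $(q,\nu)$, and let $w_k$ be the total of a walk from $q^0$ to that $q$. There are two paths from $q^0$, with the same terminal distribution, whose laws of total information differ by a positive multiple of $\sum_k a_k\tau_{w_k}\mu_k$. If each $\nu$ is of the form $\nu_p$, the paths can be taken to be revealing.*

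**Proof.** If $\operatorname{supp}p\subset\operatorname{supp}q$, then for every small $\varepsilon>0$ we can write $q=\varepsilon p+(1-\varepsilon)p'$ with $p'$ a belief. So a path can move from $q$ to $p$ with probability $\varepsilon$. Otherwise it moves to $p'$, after which we reveal the state.

Discard the terms with $a_k=0$. Begin with an uninformative lottery over $k$, and then follow walk $k$ by such moves. This reaches its endpoint $q$ with positive probability and with total $w_k$.

From there, use a branch of small probability $\varepsilon_k$ and mean $p$ in one of two ways. The long version moves to $p$ and then to $r\sim\nu$. The short version moves directly to $r\sim\nu$. Choose the $\varepsilon_k$ so that the unconditional probabilities of these branches are proportional to $|a_k|$. The first path uses the long version when $a_k>0$ and the short version when $a_k<0$. The second path does the opposite. ∎

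Call a finitely supported signed measure of total mass zero *dominant* if it is nonzero and gives nonnegative mass to every half-line $(x,\infty)$. Thus $X$ dominates $Y$ exactly when $\operatorname{Law}X-\operatorname{Law}Y$ is dominant.

The following lemma is the analytic core. Its second half is catalytic dominance with a catalyst confined to a given group; it uses a discretization of the kind in Turgut (2007). Einsiedler and Tuncel (2001) answer the analogous question for polynomial ideals.

**Lemma 3.** *Let $\Gamma$ be a dense subgroup of $\mathbb R$. Let $W$ be a linear space of finitely supported signed measures of mass zero, with $\tau_gW\subset W$ for all $g\in\Gamma$. If $W$ has no dominant element, there is a real $\gamma$ such that $\int\varphi_\gamma\,d\mu=0$ for every $\mu\in W$.*

**Proof.** Put $f_\mu(\gamma)=\int\varphi_\gamma\,d\mu$, a continuous function of $\gamma$, and let $\mathcal F=\{f_\mu:\mu\in W\}$. Suppose the members of $\mathcal F$ have no common zero. Fix $g>0$ in $\Gamma$. Since $f_{\tau_{\pm g}\mu}=e^{\pm\gamma g}f_\mu$, the space $\mathcal F$ is closed under multiplication by polynomials in $e^{\gamma g}$ and $e^{-\gamma g}$.

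*Step 1: $\mathcal F$ contains an everywhere positive function.* For $\mu\ne0$, as $\gamma$ tends to $+\infty$ or to $-\infty$, $f_\mu(\gamma)$ is asymptotic to $ae^{\gamma x}/\gamma$. Here $x$ is the corresponding extreme atom of $\mu$ and $a\neq 0$ is its mass. Multiplying by $\pm e^{\gamma g}\pm e^{-\gamma g}$, with suitable signs, gives $f_1\in\mathcal F$ and $R>0$ with $f_1>0$ on $|\gamma|\ge R$.

By compactness, there are $h_1,\dots,h_m\in\mathcal F$ with $\sum h_i^2>0$ on $J=[-R-2,R+2]$. Approximate each $h_i$ uniformly on $J$ by a polynomial $P_i$ in $e^{\gamma g}$. For close enough approximations, $f_2=\sum P_ih_i\in\mathcal F$ is positive on $J$.

Let $\rho(\gamma)=\cosh(\gamma g)/\cosh((R+1)g)$, and consider $f_2+\rho^Nf_1\in\mathcal F$.

- On $|\gamma|\le R$, the second term tends uniformly to zero as $N\to\infty$.
- On $R\le|\gamma|\le R+2$, both terms are positive.
- On $|\gamma|\ge R+2$, we have $\rho\ge e^{c|\gamma|}$ and $|f_2|/f_1\le Me^{M|\gamma|}$ for some $c,M>0$.

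Hence the sum is everywhere positive for large $N$. Call it $f_\mu$.

*Step 2: $W$ contains a dominant element.* After rescaling, $\mu=\operatorname{Law}X-\operatorname{Law}Y$, where $X$ and $Y$ have disjoint supports. The gap $K_\gamma[X]-K_\gamma[Y]$ is continuous and positive. Its limits at $\pm\infty$ are $\max X-\max Y$ and $\min X-\min Y$, which are nonzero by disjointness. So the gap is bounded away from zero. By density, it always exceeds $2\varepsilon$ for some positive $\varepsilon\in\Gamma$.

Round $X$ down to $X'$ and $Y$ up to $Y'$ on the lattice $\varepsilon\mathbb Z$. Then $K_\gamma[X']>K_\gamma[Y']$ for all $\gamma$. Define the Laurent polynomial
$$Q(z)=\sum_k\big[\Pr(X'>k\varepsilon)-\Pr(Y'>k\varepsilon)\big]z^k .$$
Integration by parts gives $\mathbb E\varphi_\gamma(X')-\mathbb E\varphi_\gamma(Y')=\varphi_\gamma(\varepsilon)Q(e^{\gamma\varepsilon})$. Thus $Q>0$ on $(0,\infty)$.

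Pólya's (1928) theorem says that a real polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a sufficiently high power of $1+z$. Apply it to $Q$ divided by its lowest power of $z$. We find that $(1+z)^NQ$ has nonnegative coefficients for some $N$.

Let $Z$ be $\varepsilon$ times an independent $\operatorname{Binomial}(N,\frac12)$ variable. The coefficients of $2^{-N}(1+z)^NQ$ are the differences between the tail probabilities of $X'+Z$ and $Y'+Z$. So $X'+Z$ dominates $Y'+Z$, and therefore $X+Z$ dominates $Y+Z$. The difference of their laws is an average of the translates $\tau_{k\varepsilon}\mu$, so it belongs to $W$. This contradicts the hypothesis. ∎

**Proposition 3.** *Let $d$ be nontrivial. If it satisfies No-dominance, there is a real $\gamma$ such that $\int\varphi_\gamma\,d\mu(q,\nu)=0$ for all $(q,\nu)$. If it satisfies No-dominance under revelation, there is a real $\gamma$ for which this holds whenever $\nu$ is of the form $\nu_p$.*

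**Proof.** Fix a prior $q^0$ and put $\ell(q)=d(q,q^0)$. Let $\Lambda$ be the set of totals of walks from $q^0$ back to $q^0$. It contains zero and is closed under addition, so $\Gamma=\Lambda-\Lambda$ is a group. Let $W$ be the span of the measures
$$\tau_{g+\ell(q)}\,\mu(q,\nu),\qquad g\in\Gamma,$$
where $\nu$ is restricted to the form $\nu_p$ in the second case.

An element of $W$ involves finitely many $g$. Translating it by a suitable member of $\Lambda$ puts all of them in $\Lambda$. Each $g+\ell(q)$ is then the total of a walk from $q^0$ to $q$. By Lemmas 1 and 2, $W$ has no dominant element. It remains to show that $\Gamma$ is dense, for then Lemma 3 applies.

Suppose not. Then $\Gamma$ is cyclic, hence countable. For interior $p$ and $q$, the number
$$g=\ell(q)+d(p,q)-\ell(p)$$
lies in $\Gamma$: it is the difference between the totals of the walks $(q^0,q,p,q^0)$ and $(q^0,p,q^0)$. By (3),
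$$\tau_g\,\mu(q^0,\nu_p)-\tau_{\ell(q)}\,\mu(q,\nu_p)=\sum_\omega p_\omega\big(\langle\ell(q)+S_\omega(q)\rangle-\langle g+S_\omega(q^0)\rangle\big)\in W.$$

Fix $q$. Countably many proper subspaces cannot cover the interior of the simplex. So some value of $g$ occurs for a set of $p$ that spans $\mathbb R^n$. For this $g$, each bracket in the last display belongs to $W$. A nonzero difference of two unit masses is dominant up to sign, so each bracket is zero. Thus $S(q)=S(q^0)+\kappa(q)\mathbf 1$ for some number $\kappa(q)$.

Now (3) is the difference of two translates of one distribution, by $d(p,q)+\kappa(p)$ and by $\kappa(q)$. These amounts must be equal, since otherwise one translate dominates the other. Hence $d(p,q)+d(q,p)=0$ for all interior $p$ and $q$. This contradicts Positivity and nontriviality. ∎

**Proof of Theorem 2.** If $d$ is $\gamma$-valid, Proposition 1 gives $\mathbb E\varphi_\gamma(D)=\varphi_\gamma(H(q^0))$ along every revealing path. Since $\varphi_\gamma$ is strictly increasing, there is no dominance. Conversely, Proposition 3 and (3) give (2), so $d$ is $\gamma$-valid. ∎

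**Proof of Theorem 1.** If $d$ is valid, Proposition 1 gives $\mathbb ED=H(q^0)-\mathbb EH(q^T)$. This does not depend on the ordering, so No-dominance holds.

Conversely, take $\gamma$ from the first part of Proposition 3. As before, $d$ is $\gamma$-valid. We show that $\gamma=0$.

Suppose not, and put $F_q(r)=e^{\gamma d(r,q)}$. Choose interior $p,q$ with $d(p,q)>0$. By Proposition 3, the function
$$G=e^{\gamma d(p,q)}F_p-F_q$$
has expectation zero under every $\nu$ with mean $p$. It is therefore affine. Indeed, given $\nu'$ with mean $r'$, write $p=\varepsilon r'+(1-\varepsilon)r''$ with $\varepsilon>0$ small. Mixing either $\nu'$ or the point $r'$ with $r''$ gives mean $p$, so $\mathbb E_{\nu'}G=G(r')$.

Likewise $G'=e^{\gamma d(q,p)}F_q-F_p$ is affine. Hence so is
$$G+e^{\gamma d(p,q)}G'=\big(e^{\gamma[d(p,q)+d(q,p)]}-1\big)F_q .$$
The coefficient is nonzero, so $F_q$ is affine. By Positivity it has an extremum at the interior point $q$, so it is constant. This contradicts $d(p,q)>0$. ∎

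## 4 Buying information from a seller who cares about risk

We extend the ex ante part of FK's model of delay to any finite horizon and to general preferences. A seller is paid $d(q^t,q^{t-1})$ in period $t$. He has a complete and transitive preference over distributions of the total payment, and he strictly prefers a distribution to any that it dominates.

Given a path, he may substitute a *delay* of it. This is a path with the same prior, length and terminal distribution, whose belief at each date is distributed as a mean-preserving contraction of the original belief. The payment $d$ is *incentive compatible* if he never strictly prefers a delay. It is *incentive compatible under revelation* if this holds for all revealing paths.

As in FK, incentive compatibility amounts to indifference. Every path is a delay of the one that jumps to its terminal distribution in the first period. The path that makes this jump in the last period is in turn a delay of it. These two extremes pay the same lottery. So $d$ is incentive compatible exactly when the seller is indifferent among all paths with the same prior and terminal distribution. The same holds under revelation. Theorems 1 and 2 give the following.

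**Corollary 1.** *A nontrivial payment that is incentive compatible for some such seller is valid. If it is incentive compatible under revelation, it is $\gamma$-valid for some $\gamma$.*

For expected utility we can identify the sellers as well.

**Theorem 3.** *Let the seller maximize $\mathbb EU(D)$, where $U$ is continuous and strictly increasing on $[0,\infty)$. Let $d$ be nontrivial, with $d(\cdot,q)$ continuous on $\Delta(\Omega)$ for each interior $q$.*

1. *The payment $d$ is incentive compatible if and only if $d$ is valid and $U$ is affine.*
2. *It is incentive compatible under revelation if and only if, for some $\gamma$, either*
   - *(a) $d$ is $\gamma$-valid and $U$ is an affine transformation of $\varphi_\gamma$; or*
   - *(b) $d$ is a symmetric bet with parameter $\gamma$, and $U'''=\gamma^2U'$.*

The proof is in the Appendix. We do not assume that the payment must work at different initial levels of wealth. The seller's own past earnings supply the variation in wealth.

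Case (b) allows $U$ to combine $e^{\gamma w}$ and $e^{-\gamma w}$, or to be quadratic when $\gamma=0$. A concave increasing function on $[0,\infty)$ of either kind has constant absolute risk aversion. So a risk-averse seller can be paid as in part 2 exactly when his absolute risk aversion is constant.[^1]

[^1]: Symmetric bets are also exceptional in Liu and Saona (2026, Theorem 3.3). With two states they are, apart from reports of certainty, the only nonconstant scoring rules that are proper at every level of constant absolute risk aversion.

## 5 Appendix

### 5.1 Proof of Proposition 2

Take the guesses of Example 2, and let $c=\pi/(2T)$. Set $d(p,q)=0$ when the guesses agree, and otherwise
$$d(p,q)=2\arctan\big(|2p(E)-1|\tan(c/2)\big).$$
Then $0\le d\le c$, and $S$ is as in Example 2.

When the guesses differ, put $y=|2p(E)-1|$. The sums $\sum p_\omega e^{iS_\omega(q)}$ and $\sum p_\omega e^{iS_\omega(p)}$ equal $e^{ic/2}(\cos\frac c2\pm iy\sin\frac c2)$, respectively. So in all cases
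$$e^{id(p,q)}\sum_\omega p_\omega e^{iS_\omega(p)}=\sum_\omega p_\omega e^{iS_\omega(q)}.$$
It follows that $e^{iD^t}\sum_\omega q^t_\omega e^{iS_\omega(q^t)}$ is a martingale. Along revealing paths, $\mathbb E\sin D$ therefore depends only on the prior. With at most $T$ signals, $D$ lies in $[0,\pi/2]$, where the sine is strictly increasing. This rules out dominance.

If $d$ were $\gamma$-valid, (2) would make it equal to the measure in Example 2. That formula is convex in $y$, while ours is strictly concave. ∎

### 5.2 Proof of Theorem 3

We first solve a functional equation. Write $k_\theta(a)=\varphi_\gamma^{-1}(\theta\varphi_\gamma(a))$. Let $\psi(w)=e^{-\gamma w}$ if $\gamma\ne0$, and $\psi(w)=w^2$ if $\gamma=0$. The solutions of $U'''=\gamma^2U'$ are the linear combinations of $1$, $\varphi_\gamma$ and $\psi$.

**Lemma 4.** *Let $a\ne b$ and $\eta=k_\theta(a)-k_\theta(b)$. Suppose $U$ is continuous and, for all $\theta\in[0,1]$ and $w\ge w_0$,*
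$$(1-\theta)U(w)+\theta U(w+a)=(1-\theta)U(w+\eta)+\theta U(w+\eta+b).\tag{4}$$
*Then, for large $w$, $U$ is a linear combination of $1$, $\varphi_\gamma$ and $\psi$. If the coefficient of $\psi$ is nonzero, then $a=-b$.*

**Proof.** First suppose $U$ is smooth. Put
$$h=\tfrac12\big(\varphi_\gamma(a)-\varphi_\gamma(b)\big)\ne0,\qquad m=\tfrac12\big(e^{\gamma a}+e^{\gamma b}\big).$$
Then $\eta=2h\theta-2h(m-1)\theta^2+O(\theta^3)$. The terms of order $\theta$ and $\theta^2$ in (4) give
$$U(w+a)-U(w+b)=2hU'(w),\qquad U'(w+b)=mU'(w)-hU''(w).\tag{5}$$
Integrating the second identity, we find a constant $\kappa$ with
$$U(w+b)=mU(w)-hU'(w)+\kappa,\qquad U(w+a)=mU(w)+hU'(w)+\kappa.$$
Substitute these into (4), for $w>w_0$ and small $\theta$. The constant cancels, leaving
$$U(w+\eta)-U(w)=s\,[U'(w)+U'(w+\eta)],\qquad s=\frac{\theta h}{1-\theta+\theta m}.$$
For $\gamma\neq0$ we have $e^{\gamma\eta}=(1+\gamma s)/(1-\gamma s)$, and for $\gamma=0$ we have $\eta=2s$. In both cases $s=\eta/2-\gamma^2\eta^3/24+O(\eta^5)$. The terms of order $\eta^3$ give $U'''/6=U'''/4-\gamma^2U'/12$, that is, $U'''=\gamma^2U'$.

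If $U$ is only continuous, its mollifications satisfy (4). They therefore lie in a fixed three-dimensional space of functions on a half-line, and so does their limit $U$. In particular, $U$ is smooth there and satisfies (5).

The functions $1$ and $\varphi_\gamma$ satisfy the second identity in (5). If $\psi$ has a nonzero coefficient, it must do so too. For $\gamma\ne0$ this says $e^{-\gamma b}=m+\gamma h=e^{\gamma a}$. For $\gamma=0$ it says $b=-h=(b-a)/2$. Either way, $a=-b$. ∎

**Sufficiency in part 2.** Consider the identity
$$\sum_\omega p_\omega U\big(w+d(p,q)+S_\omega(p)\big)=\sum_\omega p_\omega U\big(w+S_\omega(q)\big).\tag{6}$$
If it holds for all $w\ge0$ and all $(p,q)$, then $\sum_\omega q^t_\omega U(D^t+S_\omega(q^t))$ is a martingale. The seller is then indifferent among revealing paths from a given prior.

For a $\gamma$-valid measure, (6) holds with $U=\varphi_\gamma$. For a symmetric bet it also holds with $U=\psi$. When $\gamma\ne0$, this is because the bet is $(-\gamma)$-valid. When $\gamma=0$, the two lotteries in (6) have the same mean and the same variance $c^2p(E)(1-p(E))$.

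**Necessity in part 2.** By Corollary 1, $d$ is $\gamma$-valid for some $\gamma$. Fix any such $\gamma$, and drop it from the notation $K^p_\gamma$. Fix a prior $q^0$. The function $H(p)=K^p[S(q^0)]-d(p,q^0)$ is continuous on $\Delta(\Omega)$. By Lemma 2 and indifference, (6) holds whenever $w$ is the total of a walk from an interior belief to $q$.

*Step 1: (6) holds for all $w\ge0$ if $q$ is interior, and for all $w\ge d(q,q^0)$ in general.*

By continuity of $U$, it suffices to find closed walks at each interior $q$ with arbitrarily small positive totals. Repeating such walks gives a dense set of totals in $[0,\infty)$.

Let $L_q(p)=\sum p_\omega\varphi_\gamma(S_\omega(q))=\varphi_\gamma(d(p,q)+H(p))$. There is an interior $q'$ with $d(q',q)>0$. Otherwise, for each interior $q'$, the linear function $L_{q'}-L_q$ would be nonnegative on the interior and zero at $q'$, hence zero. Then $S$ would be constant on the interior and $d$ would be trivial.

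Walk from $q$ to $q'$ and back through the points $p^j=q+\frac jN(q'-q)$. Put $f_j(t)=K^{q+t(q'-q)}[S(p^j)]$. By (2), the total is
$$\big[f_0(\tfrac1N)-f_0(0)\big]+\big[f_N(1-\tfrac1N)-f_N(1)\big]+\sum_{j=1}^{N-1}\big[f_j(\tfrac{j+1}N)-2f_j(\tfrac jN)+f_j(\tfrac{j-1}N)\big].$$
The functions $f_0$ and $f_N$ are smooth and do not depend on $N$. If $\gamma=0$, each $f_j$ is affine. Otherwise $|f_j''|\le1/(|\gamma|\epsilon^2)$, where $\epsilon$ is the smallest coordinate of $q$ or $q'$. So the total is $O(1/N)$.

The total is also positive. If it were zero, consecutive affine functions $\varphi_\gamma(f_j)$ and $\varphi_\gamma(f_{j+1})$ would agree at two points, hence everywhere. That would give $d(q',q)=f_0(1)-f_N(1)=0$.

*Step 2: for large $w$, $U$ agrees with a solution $U_0$ of $U'''=\gamma^2U'$.*

Take any belief $q$ and an interior $q'$, and put $x=S(q)$ and $y=S(q')$. Apply (6) to $(p,q)$ at $w-K^p[x]$, and to $(p,q')$ at $w-K^p[y]$. The left sides coincide by (2). So, for all $p$ supported in $\operatorname{supp}q$ and all $w$ above a threshold independent of $p$,
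$$\sum_\omega p_\omega U(w-K^p[x]+x_\omega)=\sum_\omega p_\omega U(w-K^p[y]+y_\omega).$$
Taking $p=(1-\theta)\delta_i+\theta\delta_j$ and translating $w$ gives (4), with $a=x_j-x_i$ and $b=y_j-y_i$.

If $p,q$ are interior and $S(q)=S(p)+\kappa\mathbf 1$, then $d(p,q)=\kappa=-d(q,p)$, so $\kappa=0$. Nontriviality therefore supplies a case with $a\ne b$, and Lemma 4 applies.

*Step 3: $U=U_0$ on $[0,\infty)$.*

Since $U_0$ is analytic and satisfies (6) for large $w$, it does so for all $w$. Thus $Z=U-U_0$ satisfies (6) for all $w\ge0$ and all interior $p,q$. Suppose $Z\not\equiv0$, and let $\bar w=\sup\{w:Z(w)\ne0\}$. Then $0<\bar w<\infty$. Write $\sigma(q)=\min_\omega S_\omega(q)$.

We claim that, for interior $p$ and $q$,
$$\sigma(q)<\bar w\quad\Longrightarrow\quad\sigma(q)=d(p,q)+\sigma(p).$$
If the equality fails, the smaller of its two sides is the lowest atom of $\mu(q,\nu_p)$, and it lies below $\bar w$. Choose $w\ge0$ that translates this atom to a point just below $\bar w$ where $Z\ne0$, and all other atoms beyond $\bar w$. This contradicts (6) for $Z$.

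Since $H$ is continuous and vanishes at the vertices, some interior $q$ has $\sigma(q)\le H(q)<\bar w$. By Step 1 there is an interior $p$ with $d(p,q)>0$. The claim gives $\sigma(p)<\sigma(q)<\bar w$. Applying it again with the roles reversed gives $\sigma(p)\ge\sigma(q)$, a contradiction.

*Step 4: if $U$ has a nonzero coefficient on $\psi$, then $d$ is a symmetric bet.*

Let $x=S(q^0)$. By Step 2 and Lemma 4,
$$|S_j(q)-S_i(q)|=|x_j-x_i|\qquad\text{for all }q\text{ and all }i,j\in\operatorname{supp}q.$$
Configurations on a line with equal distances differ by an isometry. So $S(q)$ equals $\pm x$ plus a constant on $\operatorname{supp}q$. By the last paragraph of Step 2 and nontriviality, $S$ takes exactly two values on the interior, $x$ and $y=c\mathbf 1-x$, and $x$ is not constant.

Hence $H(p)=\min\{K^p[x],K^p[y]\}$ on the interior, and everywhere by continuity. At the vertices this gives $\min\{x_\omega,y_\omega\}=0$. Thus $c>0$, and $x$ and $y$ are $c$ times the indicators of complementary nonempty events.

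It remains to check a boundary belief $q$. On its support, $S(q)=z+\kappa\mathbf 1$ for some $z\in\{x,y\}$. Positivity of $d(q,q')$, for an interior $q'$ with $S(q')=z$, gives $\kappa\le0$. If $z$ vanishes somewhere on $\operatorname{supp}q$, then $S\ge0$ gives $\kappa=0$. Otherwise $S(q)$ is constant on $\operatorname{supp}q$ and the other vector vanishes there, so $H(q)=0$ and $S(q)=0$.

So every $S(q)$ agrees on its support with $x$ or $y$. The vector chosen attains the minimum in $H(q)$, which means that it corresponds to guessing a most likely event. By (2), $d$ is a symmetric bet with parameter $\gamma$. This proves part 2.

**Part 1.** Sufficiency follows from Proposition 1. For necessity, $d$ is valid by Corollary 1. The argument above with $\gamma=0$ shows that either $U$ is affine, or $d$ is a symmetric bet with parameter zero and $U$ is quadratic.

In the latter case, choose interior $p$ and $q$ with $p(E)>\frac12>q(E)$. Let $\nu$ have mean $p$, with $r(E)$ nonconstant and always above $\frac12$. Then $d(p,q)+d(r,p)$ is constant, while $d(r,q)$ has the same mean and positive variance. By Lemma 2 and indifference, the quadratic coefficient of $U$ is zero. ∎
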